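# The saturation class of a density estimate that adapts an initial guess

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density estimate $f_n^{(m)}$ of Albers and Schaafsma adapts an initial guess $\psi$ to the data, using all subsamples of size $m$. We ask how small its $L^1$ error can be made by the choice of $m$. The guess is fixed and positive on an interval, the true density $f$ on that interval is arbitrary, and $m$ may depend on the data and on $f$.

Unless $f=\psi$, the error is almost surely at least of order $n^{-2/5}$. This order is attained if and only if an explicit function of $f$ and $\psi$ has bounded variation and satisfies two endpoint inequalities. With a normal guess for Cauchy data, the error is at least of order $n^{-2/7}$.

On a subinterval, apart from a degenerate polynomial case, only a one-parameter family of wrong guesses can beat $n^{-2/5}$. For these the limit is $n^{-4/9}$.

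## 1 Introduction

De Bruin *et al.* [5] estimate a density by transforming the sample with an initial guess, forming the Bernstein polynomial of the order statistics, and inverting it. Albers and Schaafsma [2] obtain $f_n^{(m)}$ by first averaging this polynomial over all subsamples of size $m$. Their report [1] shows that the pointwise error has order $n^{-1/4}$ when $m=n$ and $\psi=f$. For smaller $m$ it suggests, from the standard error alone, a rate better than $n^{-3/8}$. Related estimates are studied by Cheng [4] and by Hjort and Petrone [9]. We know of no lower bound for $f_n^{(m)}$ that covers all densities or a data-dependent $m$.

Throughout, $\psi$ is a fixed positive density on an open interval $\mathcal X$, and $f$ is any density on $\mathcal X$. Their distribution functions are $\Psi$ and $F$. For an interval $I\subset\mathcal X$ put
$$\Delta_n^{(m)}(I)=\int_I|f_n^{(m)}-f|,\qquad \Delta_n(I)=\min_{1\le m\le n}\Delta_n^{(m)}(I),$$
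and omit $I$ when $I=\mathcal X$. The minimum is taken sample by sample, so a lower bound for it applies to every way of choosing $m$.

Section 2 bounds the error from below for large $m$. In particular, no $m\ge\sqrt n$ improves on $n^{-3/8}$, whatever $f$ and $\psi$ are. Section 3 contains the main result: for an absolute constant $c_0>0$,
$$\liminf_{n\to\infty}n^{2/5}\Delta_n\ge c_0V^{1/5}\quad\text{almost surely}.$$
Here $V$ is the total variation of
$$\frac{F(1-F)}{f}\Big(\log\frac\psi f\Big)',$$
extended by zero at both ends of $\mathcal X$. We set $V=\infty$ unless this function exists, with a limit greater than $-1$ at the left end and a limit less than $1$ at the right end. The precise definition is in Section 3. Only $f=\psi$ gives $V=0$.

Section 4 proves that $n^{-2/5}$ is attained whenever $V<\infty$. Thus $V<\infty$ describes the saturation class exactly. Smoothness of $f$ and $\psi$ is not enough: a normal guess attains $n^{-2/5}$ for all normal data, but not for logistic data, and for Cauchy data it does not even attain $n^{-3/8}$. Section 5 treats the error on a subinterval.

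The closest earlier result is the bound of Devroye and Penrod [8]. For every density, the expected $L^1$ error of an ordinary kernel estimate, with a nonnegative kernel and deterministic bandwidth, is at least of order $n^{-2/5}$. That estimate is linear in the empirical distribution, whereas $f_n^{(m)}$ is not. We handle the nonlinearity by comparing two samples with the same cell counts. The use of test functions to deduce smoothness from a small bias is adapted from the saturation theory of linear operators; see DeVore and Lorentz [7]. The variance calculation in Section 4 uses the comparison with uniform spacings from [1].

## 2 The error of $f_n^{(m)}$ for large $m$

Let $X_1,X_2,\ldots$ be independent with density $f$. The variables $Y_i=\Psi(X_i)$ have a density $g$ and distribution function $G$ on $[0,1]$. Let $B$ be the left-continuous inverse of $G$ on $(0,1)$, with $B(0)=0$ and $B(1)=1$. Then $Y_i=B(U_i)$ almost surely, where the $U_i=G(Y_i)$ are uniform.

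Let $\beta$ be the image of Lebesgue measure on $[0,1]$ under $G$, so that $B(p)=\beta[0,p)$ for $p<1$. This measure may have atoms and a singular continuous part. Since $0<G'(Y_1)<\infty$ almost surely, we do have $0<B'<\infty$ almost everywhere.

Write $q=1-p$ and $\pi_{m,j}(p)=\binom mjp^jq^{m-j}$. Let $\bar y_j$ be the average, over all subsamples of size $m$, of the $j$th smallest $Y_i$ in the subsample, and put $\bar y_0=0$, $\bar y_{m+1}=1$. The estimate is defined by
$$\hat B=B_n^{(m)}=\sum_{j=0}^{m+1}\bar y_j\pi_{m+1,j},\qquad \hat b=\hat B',\qquad \hat G=\hat B^{-1},\qquad f_n^{(m)}=(\hat G\circ\Psi)'.$$
Thus $\Delta_n^{(m)}(I)$ is the total variation of $G-\hat G$ on $\Psi(I)$.

Let $\Gamma_n$ be the empirical distribution function of the $U_i$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, almost surely for all large $n$,
$$\sup_u|\Gamma_n(u)-u|\le\gamma_n:=\sqrt{(\log n)/n}.\tag{1}$$
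In this section $C$ and the constants in $O(\cdot)$ are absolute.

Choose a random subset of size $m$ of $\{1,\ldots,n\}$, and let $M_i$ count its elements that are at most $i$. Given $M_i$, let $Z_i$ have density $(m+1)\pi_{m,M_i}$. Put $K\Phi(i/n)=\mathbf E\,\Phi(Z_i)$.

**Lemma 2.1** *(a) For bounded measurable $\Phi$,*
$$\int_0^1\Phi(\hat G(y))\,dy=\int K\Phi(\Gamma_n(u))\,\beta(du).\tag{2}$$

*(b) There are random variables $Z_i^*$, $0\le i<n$, such that for $\Phi\in C^1$*
$$n\Big[K\Phi\Big(\frac{i+1}n\Big)-K\Phi\Big(\frac in\Big)\Big]=\frac m{m+2}\,\mathbf E\,\Phi'(Z_i^*).$$
*Both $\mathbf E(Z_i-i/n)^4$ and $\mathbf E(Z_i^*-i/n)^4$ are at most $C/m^2$.*

*(c) For each $p$ and each fixed sample satisfying (1), there is a random variable $R$ with $\hat B(p)=\mathbf E\,B(R)$ and $\mathbf E(R-p)^2\le C(m^{-1}+\gamma_n^2)$.*

**Proof.** The left side of (2) is $\int\Phi\hat b$, and
$$\hat b=(m+1)\sum_{j=0}^m(\bar y_{j+1}-\bar y_j)\pi_{m,j}.$$
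The $j$th spacing of a subsample is the length of the set of $y$ for which exactly $j$ of its members lie in $[0,y]$. The full sample has $n\Gamma_n(G(y))$ members there. Averaging over subsamples gives (a).

The subset contains $i+1$ with probability $m/n$, and otherwise $M_{i+1}=M_i$. Raising $M_i$ from $j$ to $j+1$ raises the conditional mean of $\Phi(Z_i)$ by $\int\Phi'\pi_{m+1,j+1}$. So we give $Z_i^*$ the conditional density $(m+2)\pi_{m+1,M^*+1}$, where $M^*$ has the law of $M_i$ given that $i+1$ is chosen. The variables $M_i$ and $M^*$ are hypergeometric with means $mi/n+O(1)$. Their fourth central moments are at most the binomial ones [11, Theorem 4], hence $O(m^2)$. The conditional beta laws have fourth central moments $O(m^{-2})$. This proves (b).

For (c), take $\Phi=1_{[0,p]}$ in (2) and sum by parts. This gives $\hat B(p)=\mathbf E\,B(U_{[J]})$, where $U_{[0]}=0$, $U_{[n+1]}=1$ and $\mathrm P(J>i)=\mathrm P(Z_i\le p)$ for $0\le i\le n$. By (b) and Markov's inequality, $\mathbf E(J/n-p)^2\le C/m$. Finally, $|U_{[J]}-J/n|\le\gamma_n$. □

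Fix an interval $I$ with $a=\int_If>0$, and deterministic numbers $\mu_n$ such that, for large $n$,
$$(\log n)^3\le\mu_n\le n/(\log n)^2.\tag{3}$$
For a small $\eta>0$ put
$$r=\lfloor\eta\sqrt{\mu_n}\rfloor,\qquad h=1/r,\qquad \sigma=\sqrt{h/n}.$$
Then $\gamma_n=o(h)$, and $m^{-1/2}\le\eta h$ for every $m\ge\mu_n$. We use the same cells $Q_j=[jh,(j+1)h]$, $0\le j<r$, for all these $m$.

Call $Q_j$ *good* if $Q_j\subset F(I)$, $2\le j\le r-3$, and some affine function $A_j$ with slope $b_j>0$ satisfies
$$|B(t)-A_j(t)|\le\eta b_jh\,\big(1+(t/h-j)^2\big)\qquad(0\le t\le1).\tag{4}$$
If $0<B'(u)<\infty$, the tangent at $u$ approximates $B(t)$ within $\varepsilon|t-u|+C_{u,\varepsilon}(t-u)^2$, for any $\varepsilon>0$. Hence almost every $u\in F(I)$ eventually lies in a good cell. By Fatou's lemma, the number $r'$ of good cells is eventually at least $ar/2$.

Fix smooth probability densities $\varphi^-$ and $\varphi^+$ supported in $[\frac18,\frac38]$ and $[\frac58,\frac78]$. For a good cell define
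$$\varphi_j^\pm(u)=\frac{\varphi^\pm(u/h-j)}{\int\varphi^\pm(t/h-j)\,\beta(dt)},\qquad \xi_j=\int(\varphi_j^+-\varphi_j^-)\,\Gamma_n\,d\beta .$$

Let $O_j$ be the oscillation of $\Gamma_n(u)-u$ on $Q_j$. The DKW inequality, applied conditionally on the cell count, gives $\mathbf E\,O_j\le C_1\sigma$ with $C_1$ absolute. Call a sample *regular* if it satisfies (1) and $\sum_jO_j\le(C_1+1)r\sigma$. Changing one observation changes this sum by at most $2/n$. By the bounded differences inequality [12], the second condition fails with probability at most $e^{-r/2}$. So, almost surely, the sample is regular for all large $n$.

The next lemma says that an accurate estimate nearly determines the vector $(\xi_j)$.

**Lemma 2.2** *Let $\eta$ be smaller than a suitable absolute constant, $n$ large, and $\mu_n\le m\le n$. Suppose two regular samples have the same cell counts, and both satisfy $\Delta_n^{(m)}(I)\le\eta r\sigma$. Marking the second sample by a tilde, we have*
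$$\sum_{j\ \mathrm{good}}|\xi_j-\tilde\xi_j|\le C\eta r\sigma .$$

**Proof.** Fix a good cell. Let $\varphi$ be either of $\varphi_j^\pm$, and let $\Phi$ be a primitive of $\varphi$. By (4) and integration by parts, the denominator of $\varphi$ is $b_jh(1+O(\eta))$. Together with (4) itself, this gives
$$0\le\varphi\le\frac C{b_jh},\qquad|\varphi'|\le\frac C{b_jh^2},\qquad\beta(Q_{j+l})\le Cb_jh(1+l^2).\tag{5}$$

Lemma 2.1(c) and (4) give $|\hat B-A_j|\le C\eta b_jh$ on $[(j-1)h,(j+2)h]$. If $G(y)=u\in Q_j$, then $B(u)\le y\le B(u+)$, so $|y-A_j(u)|\le2\eta b_jh$. It follows that
$$|\hat G(y)-G(y)|\le C\eta h<h/8\qquad\text{when }G(y)\in Q_j.\tag{6}$$
The same holds for the second estimate $\tilde G$.

Put $W=\hat G-\tilde G$ and $w=\Gamma_n-\tilde\Gamma_n$, and subtract the two identities (2).

*The left side.* By (6) and monotonicity, $\Phi(\hat G)-\Phi(\tilde G)$ vanishes outside $\{y:jh<G(y)<(j+1)h\}$. Let $W_j$ be one value of $W$ on this set, and let $e_j$ be its oscillation there. The mean value theorem, (5), (6) and $\int\varphi\,d\beta=1$ show that the left side is
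$$W_j+O(\eta|W_j|+e_j).$$

*The right side.* By Lemma 2.1(b), the integrand is $w(u)$ times an average of numbers $\frac m{m+2}\mathbf E\,\varphi(Z_i^*)$ with $|i/n-u|\le\gamma_n$. For these $i$ we have $\mathbf E(Z_i^*-u)^4\le C(\eta h)^4$. Hence, for $u\in Q_{j+l}$,
$$\Big|\frac m{m+2}\mathbf E\,\varphi(Z_i^*)-\varphi(u)\Big|\le\frac{C\eta}{b_jh\,(1+|l|)^4}.$$
For $l=0$ this follows from (5). For $l\ne0$ it is Markov's inequality, since $u$ is at least $|l|h/8$ away from the support of $\varphi$. The right side is therefore
$$\int\varphi w\,d\beta+O(\eta t_j),\qquad t_j=\sum_l(1+|l|)^{-2}\sup_{Q_{j+l}}|w|.$$

As $|\int\varphi w\,d\beta|\le t_j$, equating the two sides first gives $|W_j|\le C(t_j+e_j)$. It then gives
$$\int\varphi_j^\pm w\,d\beta=W_j+O(e_j+\eta t_j).$$
Subtraction eliminates $W_j$, and $|\xi_j-\tilde\xi_j|\le C(e_j+\eta t_j)$.

The sum of the $e_j$ is at most the variation of $W$ on $\Psi(I)$, hence at most $2\eta r\sigma$. Since the cell counts agree, $w$ vanishes at the cell boundaries, so $\sum t_j\le C\sum(O_j+\tilde O_j)\le Cr\sigma$. □

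**Theorem 2.1** *Let $a=\int_If>0$ and let $\mu_n$ satisfy (3). There is $c_1>0$, depending only on $a$, such that almost surely, for all large $n$,*
$$\min_{\mu_n\le m\le n}\Delta_n^{(m)}(I)\ge c_1\,\mu_n^{1/4}n^{-1/2}.$$

**Proof.** We have $\xi_j=n^{-1}\sum_i\chi_j(U_i)$, where $\chi_j(t)=\int_{[t,1]}(\varphi_j^+-\varphi_j^-)\,d\beta$. This function takes values in $[0,1]$. It is $1$ on the middle quarter of $Q_j$ and $0$ outside the middle three quarters.

Condition on cell counts that can occur for a regular sample. Each is at least $nh/2$. The $\xi_j$ are now independent, and $n\xi_j$ is a sum of independent, identically distributed variables in $[0,1]$ with variance at least $1/8$. So $\xi_j$ has standard deviation at least $\sigma/4$. For large $n$, the Berry–Esseen theorem gives
$$\sup_x\mathrm P\big(|\xi_j-x|\le\sigma/100\mid\text{counts}\big)\le1/16.$$
If $\sum|\xi_j-x_j|\le r'\sigma/200$, at least half of the $r'$ terms are at most $\sigma/100$. For any fixed vector $(x_j)$, this has conditional probability at most $2^{r'}16^{-r'/2}=2^{-r'}$.

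Choose $\eta$ so small that $C\eta\le a/400$ in Lemma 2.2, and fix $m$. If some regular sample with the given counts has error at most $\eta r\sigma$, take its vector $(\xi_j)$ as $(x_j)$. The lemma then gives
$$\mathrm P\big(\text{the sample is regular and }\Delta_n^{(m)}(I)\le\eta r\sigma\big)\le2^{-ar/2}.$$
By (3), this is summable over $\mu_n\le m\le n$ and over $n$. Since $r\sigma\sim\eta^{1/2}\mu_n^{1/4}n^{-1/2}$, the Borel–Cantelli lemma finishes the proof. □

## 3 The error of $f_n^{(m)}$ for the best $m$

Wherever $\beta$ has a positive, locally Lipschitz density $b$, put
$$\theta(p)=pq\,\frac{b'(p)}{b(p)}.$$
Since $b\circ F=\psi/f$, the function $\theta\circ F$ is the one displayed in the Introduction.

Call $f$ and $\psi$ *matched* if the following three conditions hold.

1. $\beta$ is absolutely continuous on $[0,1]$, with a density that is positive and locally Lipschitz on $(0,1)$.
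2. $\theta$ has a version of bounded variation on $(0,1)$. We use the right-continuous one.
3. $\theta(0+)>-1$ and $\theta(1-)<1$.

For a matched pair let
$$V=|\theta(0+)|+\int_{(0,1)}|d\theta|+|\theta(1-)|,$$
and otherwise let $V=\infty$. Clearly $V=0$ exactly when $f=\psi$ almost everywhere.

From here on, $C$ and the constants in $O(\cdot)$ may depend on $f$ and $\psi$. The next two lemmas are deterministic. In both, $n\to\infty$ along a subsequence on which (1) holds. We assume $\int_If>0$, and write $\Omega$ for the interior of $F(I)$ and $I'$ for the closure of $\Psi(I)$.

**Lemma 3.1** *If $m$ is fixed and $\Delta_n^{(m)}(I)\to0$, then $B$ is a polynomial on $\Omega$. If also $I=\mathcal X$, then $f=\psi$ almost everywhere.*

**Proof.** The hypergeometric laws in (2) tend to binomial laws. So $\hat B$ tends to the strictly increasing polynomial $\bar B$ with $\bar B(0)=0$ and derivative
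$$\bar b(p)=\int k(p,u)\,\beta(du),\qquad k(p,u)=(m+1)\sum_j\pi_{m,j}(p)\pi_{m,j}(u).\tag{7}$$
By assumption, $\bar B^{-1}-G$ equals a constant $d$ on $I'$. Hence $B(p)=\bar B(p+d)$ on $\Omega$.

If $I=\mathcal X$, then $d=0$ and $\beta$ has density $\bar b$. For every $p\in[0,1]$, the function $k(p,\cdot)$ is a probability density that is positive on $(0,1)$. Evaluating (7) at a maximum of $\bar b$ shows that $\bar b$ is constant. □

**Lemma 3.2** *Suppose $m\to\infty$, $m\gamma_n\to0$ and $m\Delta_n^{(m)}(I)\le L<\infty$. Then $\beta$ has a positive, locally Lipschitz density on $\Omega$, and a version of $\theta$ has variation at most $L$ there. If $I=\mathcal X$, the pair is matched and $V\le L$.*

**Proof.** For $u=i/n$, the beta and hypergeometric moments give
$$\mathbf E(Z_i-u)=\frac{1-2u}{m+2},\qquad \mathbf E(Z_i-u)^2=\frac{2u(1-u)}m+O(m^{-2}+n^{-1}),$$
and $\mathbf E|Z_i-u|^3=O(m^{-3/2})$. By Taylor's formula, (1) and (2), every smooth $\Phi$ satisfies
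$$m\int_0^1[\Phi(\hat G)-\Phi(G)]\,dy\to\int(pq\,\Phi')'\,d\beta.\tag{8}$$

We first show that $m(G-\hat G)$ is uniformly bounded on $I'$. Its variation there is at most $L$. If it were unbounded, then along a subsequence either $\hat G\ge G+t_n$ throughout $I'$, or $\hat G\le G-t_n$ throughout $I'$, where $t_n\to0$ and $mt_n\to\infty$. By symmetry, consider the first case. Take $\Phi'\ge0$ with compact support in $\Omega$ and $\int\Phi'\,d\beta>0$. Outside $I'$, the integrand on the left of (8) is nonnegative by monotonicity. Its integral over $I'$ is at least $t_n(\int\Phi'\,d\beta+o(1))$. This contradicts (8).

By Helly's theorem we may now assume that $m(G-\hat G)$ converges pointwise and boundedly on $I'$. The limit $\vartheta$ has variation at most $L$. Take $\Phi'=\varphi\in C_c^\infty(\Omega)$. The integrand in (8) eventually vanishes outside $I'$, and we obtain
$$\int(pq\,\varphi)'\,d\beta=-\int_{I'}\varphi(G(y))\,\vartheta(y)\,dy.\tag{9}$$

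The right side is at most $\|\vartheta\|_\infty\int|\varphi|\,d\beta$ in absolute value. So on $\Omega$ the distributional derivative $\beta'$ is a measure, with $pq\,|\beta'|\le\|\vartheta\|_\infty\beta$. Thus $\beta$ has a density $b$ of locally bounded variation. The same inequality then shows that $b$ is locally Lipschitz, with $pq|b'|\le\|\vartheta\|_\infty b$. As $b$ is not identically zero, Gronwall's inequality gives $b>0$. Now (9) says that $\theta=\vartheta\circ B$ almost everywhere, which proves the first assertion.

Let $I=\mathcal X$. Then $\vartheta(0)=\vartheta(1)=0$, so the sum defining $V$ is at most $L$. It remains to exclude atoms at the endpoints and to verify condition 3. By symmetry we treat the left end.

Suppose that $\beta\{0\}>0$ or $\theta(0+)\le-1$. Then $B$ is slowly varying at $0$. In the first case this holds because $B(0+)>0$. In the second, $b$ is integrable and regularly varying with index $\theta(0+)$. The index must therefore be $-1$, and Karamata's theorem [3, §1.5] applies.

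Put $t=L+1$. Since $|G(\hat B(p))-p|\le L/m$, slow variation gives
$$\frac{\hat B(t/m)}{\hat B(2t/m)}\ge\frac{B(1/m)}{B(3t/m)}\to1.$$
On the other hand, $\hat B(p)=\mathbf E\,\bar y_S$ with $S\sim\mathrm{Bin}(m+1,p)$, and $\bar y_0=0$. By the monotone likelihood ratio property, $\mathbf E(\bar y_S\mid S\ge1)$ increases with $p$. Hence
$$\frac{\hat B(t/m)}{\hat B(2t/m)}\le\frac{1-(1-t/m)^{m+1}}{1-(1-2t/m)^{m+1}}\to\frac1{1+e^{-t}}<1,$$
a contradiction. □

**Theorem 3.1** *There is an absolute constant $c_0>0$ such that, for every positive guess $\psi$ and every density $f$ on $\mathcal X$,*
$$\liminf_{n\to\infty}n^{2/5}\Delta_n\ge c_0V^{1/5}\quad\text{almost surely}.$$
*In particular, $n^{2/5}\Delta_n\to\infty$ almost surely if the pair is not matched.*

**Proof.** We may assume $V>0$. Take $0<L<V$, let $c_1$ be the constant of Theorem 2.1 for $a=1$, and put $\mu_n=(L/c_1)^{4/5}n^{2/5}$. Then
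$$\varepsilon_n:=c_1\mu_n^{1/4}n^{-1/2}=L/\mu_n=c_1^{4/5}L^{1/5}n^{-2/5}.$$
Almost surely, for large $n$, (1) holds and every $m\ge\mu_n$ gives an error of at least $\varepsilon_n$.

Suppose that some $m<\mu_n$ gives a smaller error for infinitely many $n$. Along a subsequence, either $m$ is constant, or $m\to\infty$ with $m\gamma_n\to0$ and $m\Delta_n^{(m)}\le L$. Lemma 3.1 excludes the first case and Lemma 3.2 the second. Let $L\uparrow V$ along a sequence. □

For a matched pair, $B$ is regularly varying at $0$ with index $1+\theta(0+)>0$. So $\log\Psi/\log F$ must have a finite positive limit in the left tail, and the corresponding statement holds in the right tail. A normal and a logistic density are therefore never matched, in either order.

Any two normal densities are matched. If $f$ is standard normal and $\psi$ has variance $v$, the monotonicity of $(1-F)/f$ and $x(1-F)/f$ for $x>0$ gives bounded variation, and $\theta(1-)=-\theta(0+)=1-1/v$.

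A mismatch in the tails can cost a power of $n$.

**Theorem 3.2** *Let $f$ be Student's density with $\nu\ge1$ degrees of freedom, and let $\psi$ be normal. Then*
$$\liminf_{n\to\infty}n^{2\nu/(5\nu+2)}\Delta_n>0\quad\text{almost surely}.$$
*For $\nu<6$, no choice of $m$ attains the rate $n^{-3/8}$ in $L^1$.*

**Proof.** Put $\mu_n=n^{(2\nu+4)/(5\nu+2)}$. Theorem 2.1 gives the required bound for $m\ge\mu_n$.

For $m<\mu_n$, take $p=\delta n^{-2\nu/(5\nu+2)}$ and $j=\lceil8(m+1)p\rceil$. By (1), $\Gamma_n(3p)\le4p$ for large $n$. By Markov's inequality, at least half of the subsamples have fewer than $j$ members with $U_i\le3p$. Hence $\bar y_j\ge B(3p)/2$. Treating $j=1$ and $j>1$ separately, we also have
$$\pi_{m+1,j}(p)\ge\big((m+1)p/j\big)^je^{-2(m+1)p}\ge p\,e^{-50(m+1)p}.$$
Thus $\hat B(p)\ge\frac12p\,e^{-100\mu_np}B(3p)$.

Now $\mu_np=\delta^{1+2/\nu}p^{-2/\nu}$, and $\log B(u)\sim-cu^{-2/\nu}$ as $u\to0$, for some $c>0$. For small $\delta$ and large $n$ it follows that $\hat B(p)\ge B(2p)$. Then $\Delta_n^{(m)}\ge G(\hat B(p))-p\ge p$. □

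## 4 The error of $f_n^{(m)}$ for a matched guess

We now show that the necessary condition $V<\infty$ is sufficient. The biases of $\hat b$ and $\hat B$ each contribute a relative error $\theta^2/(mpq)$, whose integral can be of order $(\log m)/m$. The proof rests on the fact that these two contributions cancel on inversion.

Let the pair be matched. For $1/m\le p\le1/2$ put
$$s=(mp)^{-1/2},\qquad \rho(p)=s\int\Big(1+\frac{|t-p|}{ps}\Big)^{-2}|d\theta|(t).$$
The substitution $v=\sqrt{mp}$ gives $s\,dp=2\,dv/m$ and $|t-p|/(ps)\ge|\sqrt{mt}-v|$. Hence
$$\rho\le Cs,\qquad\int_{1/m}^{1/2}(s^3+\rho)\,dp\le\frac Cm.\tag{10}$$

**Lemma 4.1** *Put $z=\hat b(p)/b(p)$ and $x=(\hat B(p)-B(p))/(pb(p))$. For a matched pair, uniformly in $m\le n$ and $1/m\le p\le1/2$,*
$$\mathbf Ez=1+\frac{\theta(p)^2}{mpq}+O(s^3+\rho),\qquad \mathrm{Var}\,z\le\frac{Cms}n,$$
$$\mathbf Ex=\frac{\theta(p)}{mp}+O(s^3+s\rho),\qquad \mathrm{Var}\,x\le\frac{Cms^2}n.$$

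**Proof.** Let $N(u)$ count the $U_1,\ldots,U_m$ that are at most $u$. Then $\hat b(p)$ and $\hat B(p)-B(p)$ are U-statistics with kernels $\int k_u\,\beta(du)$ and $\int l_u\,\beta(du)$, where
$$k_u=(m+1)\pi_{m,N(u)}(p),\qquad l_u=\sum_{j>N(u)}\pi_{m+1,j}(p)-1_{\{u<p\}}.$$

*An envelope.* Put $\kappa(u)=(ps)^{-1}\exp(-m(\sqrt u-\sqrt p)^2/8)$. We claim that
$$(\mathbf Ek_u^2)^{1/2}\le C\kappa(u),\qquad(\mathbf El_u^2)^{1/2}\le Cps\,\kappa(u).\tag{11}$$
Relative entropy dominates squared Hellinger distance. So Chernoff's bound shows that each tail of $\sqrt{N(u)}-\sqrt{mu}$ beyond $t$ has probability at most $e^{-t^2}$. For $u\ge p$ we have $\mathbf El_u^2\le\mathbf E|l_u|\le\mathrm P(N'\ge N(u))$, with $N'\sim\mathrm{Bin}(m,p)$ independent of $N(u)$. For $u<p$ the same holds with the event $N'\le N(u)$. Splitting at the midpoint of $\sqrt{mp}$ and $\sqrt{mu}$ gives the second bound.

The same entropy inequality gives
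$$\pi_{m,j}(p)\le\pi_{m,j}(j/m)\,e^{-(\sqrt j-\sqrt{mp})^2}\le Cs\,e^{-(\sqrt j-\sqrt{mp})^2/2}.$$
Here the factor $s$ comes from Stirling's formula if $|j-mp|\le mp/2$, and from half of the exponent otherwise. Splitting at the midpoint again gives the first bound in (11).

With $v=\sqrt{mu}-\sqrt{mp}$ we have $u-p=ps(2v+sv^2)$. Hence
$$\int\kappa(u)|u-p|^i\,du\le C(ps)^i\qquad(0\le i\le4).\tag{12}$$

*The behaviour of $b$.* As $\theta$ is bounded, $b(u)\asymp b(p)$ for $|u-p|\le p/2$. As $\theta(0+)>-1$, Karamata's theorem gives $B(u)\le Cub(u)$ on $(0,\frac12]$. Together these imply $B(u)\le C(u/p)^Cpb(p)$ for $p\le u\le1$. Splitting $u>3p/2$ into dyadic intervals, we obtain, for some $c>0$,
$$\int_{|u-p|>p/2}\kappa(u)\frac{b(u)}{b(p)}\,du\le\frac Cs\sum_{i\ge0}2^{Ci}e^{-c2^i/s^2}\le Cs^3.\tag{13}$$

Let $\omega(u)$ be the $|d\theta|$-measure of the closed interval between $p$ and $u$. Writing $\theta=\theta(p)$, put
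$$\Lambda(u)=1+\frac\theta{pq}(u-p)+\frac{\theta(\theta-1+2p)}{2p^2q^2}(u-p)^2.$$
Integrating $(\log b)'(t)=\theta(t)/(t(1-t))$ gives, for $|u-p|\le p/2$,
$$\frac{b(u)}{b(p)}=\Lambda(u)+O\Big(\frac{|u-p|^3}{p^3}+\omega(u)\frac{|u-p|}p\Big).$$
By Fubini's theorem and (12) with $i=1,3$, the $\kappa$-integral of the term containing $\omega$ is $O(\rho)$. With (13), this yields
$$\int\kappa(u)\Big|\frac{b(u)}{b(p)}-\Lambda(u)\Big|\,du\le C(s^3+\rho).\tag{14}$$

*The means.* The function $\mathbf Ek_u=k(p,u)$ is the Bernstein–Durrmeyer kernel [6]. Beta integrals give its moments about $p$ of orders $0,1,2$ as
$$1,\qquad\frac{1-2p}{m+2},\qquad\frac{(2m-6)pq+2}{(m+2)(m+3)}.$$
The moments of $\mathbf El_u$ of orders $0$ and $1$ are $0$ and $pq/(m+2)$. Integrating $\Lambda$ against these two kernels, and using (11), (12) and (14), gives both expectations.

*The variances.* A U-statistic of degree $m$ has variance at most $m/n$ times that of its kernel [10]. By Minkowski's inequality and (11)–(13), the $L^2$ norm of $\int l_ub(u)\,du$ is at most $Cps\,b(p)$. This bounds $\mathrm{Var}\,x$.

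Likewise, the $L^2$ norm of $\int k_u(b(u)-b(p))\,du$ is at most $Cs\,b(p)$. Finally, $\int k_u\,du=\sum_j\pi_{m,j}(p)(m+1)D_j$, where the $D_j$ are uniform spacings. They are negatively correlated and $\mathrm{Var}((m+1)D_j)\le1$. So this sum has variance at most $\sum_j\pi_{m,j}(p)^2\le Cs$, which bounds $\mathrm{Var}\,z$. □

**Theorem 4.1** *If $f$ and $\psi$ are matched, then for $1\le m\le n$,*
$$\mathbf E\,\Delta_n^{(m)}\le C\big(m^{-1}+m^{1/4}n^{-1/2}\big).$$
*Consequently, some choice of $m$ gives an $L^1$ error $O_{\mathrm P}(n^{-2/5})$ if and only if the pair is matched, and then $m=\lceil n^{2/5}\rceil$ does so.*

**Proof.** Both densities integrate to one, so the substitution $y=\hat B(p)$ gives
$$\Delta_n^{(m)}=2\int_0^1\big(1-\hat b(p)g(\hat B(p))\big)_+\,dp.$$
The integrand is at most $1$. By symmetry it is therefore enough to treat $A/m\le p\le1/2$, for a large constant $A$. There the integrand is $(1-z\ell(x))_+$, with
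$$\ell(x)=\frac{b(p)}{b(T)},\qquad T=G\big(B(p)+pb(p)x\big).$$

There is $x_0>0$, independent of $p$, such that $|x|\le x_0$ implies $|T-p|\le Cp|x|\le p/2$. In this range $\ell'=-p\,\theta(T)\ell^2/(T(1-T))$ almost everywhere. So $\ell$ is bounded and Lipschitz there, uniformly in $p$, and
$$\ell(x)=1-\frac{\theta(p)}q\,x+O\big(x^2+|x|\,\omega(T)\big).$$

By Lemma 4.1, $|\mathbf Ex|\le Cs^2\le x_0/2$ if $A$ is large. The corresponding $T$ satisfies $|T-p|\le Cps$, so $\omega(T)\le C\rho/s$. Therefore
$$\ell(\mathbf Ex)=1-\frac{\theta(p)^2}{mpq}+O(s^3+\rho),\qquad(\mathbf Ez)\,\ell(\mathbf Ex)=1+O(s^3+\rho).$$
It follows that
$$(1-z\ell(x))_+\le C\big(s^3+\rho+|z-\mathbf Ez|+|x-\mathbf Ex|\big).$$
This also holds for $|x|>x_0$, because then the left side is at most $1\le2|x-\mathbf Ex|/x_0$.

Take expectations and integrate over $p$. By (10), the first two terms contribute $O(1/m)$. The last two contribute at most $C\int_0^{1/2}(ms/n)^{1/2}dp\le Cm^{1/4}n^{-1/2}$. The final assertion follows from this bound and Theorem 3.1. □

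## 5 The error of $f_n^{(m)}$ on a subinterval

On a subinterval, Lemma 3.2 bounds the variation of $\theta$ but not its size. This leaves room for a nonzero constant $\theta=\alpha$, that is, for
$$\beta(du)=\text{const}\cdot\Big(\frac u{1-u}\Big)^\alpha du.\tag{15}$$
In the original scale, $\psi$ is then proportional to $f\cdot(F/(1-F))^\alpha$. The leading bias merely shifts the estimated distribution function by a constant, which does not affect the density.

**Theorem 5.1** *Let $\int_If>0$, let $\Omega$ be the interior of $F(I)$, and suppose that $B$ is not a polynomial on $\Omega$.*

*(a) If (15) holds on $\Omega$ for no $\alpha$, then $\liminf n^{2/5}\Delta_n(I)>0$ almost surely.*

*(b) If (15) holds on $\Omega$, necessarily with $\alpha\ne0$, then $\liminf n^{4/9}\Delta_n(I)>0$ almost surely.*

*(c) If $\overline\Omega\subset(0,1)$ and (15) holds on a neighbourhood of $\overline\Omega$, then $\Delta_n^{(m)}(I)=O_{\mathrm P}(n^{-4/9})$ for $m=\lceil n^{2/9}\rceil$.*

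**Proof.** In case (a), the first conclusion of Lemma 3.2 fails for small $L>0$, and that of Lemma 3.1 fails by assumption. The proof of Theorem 3.1 therefore applies.

For (b) and (c), let $p$ range over a compact subinterval of an open interval on which (15) holds. By (11) and its mirror image, the mass of $\beta$ away from $p$ contributes only terms exponentially small in $m$. In particular, the variance argument of Lemma 4.1 still gives
$$\mathrm{Var}\,\hat b(p)=O(m^{1/2}/n),\qquad \mathrm{Var}\,\hat B(p)=O(1/n).$$

We need three more moments about $p$, again obtained from beta integrals. The third moment of $\mathbf Ek_u$ is $O(m^{-2})$. The second and third moments of $\mathbf El_u$ are
$$\frac{2pq(1-2p)}{(m+2)(m+3)}\qquad\text{and}\qquad\frac{3p^2q^2}{m^2}+O(m^{-3}).$$
Write $\bar b=\mathbf E\hat b$ and $\bar B=\mathbf E\hat B$. Taylor's formula and (12) give
$$\bar b=b+\frac{(pqb')'}m+O(m^{-2}),$$
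$$\bar B=B+\frac{pqb'}{m+2}+\frac{pq(1-2p)b''+\frac12p^2q^2b'''}{m^2}+O(m^{-5/2}).\tag{16}$$

(b) We have $pqb'=\alpha b$. Differentiating this twice shows that the numerator of the $m^{-2}$ term in (16) is $\alpha b+\frac12\alpha(\alpha-1+2p)b'$. Inverting $B$ then gives
$$G(\bar B(p))-p=\frac\alpha{m+1}-\frac{\alpha^2}{2m^2}\Big(\frac1p-\frac1q\Big)+o(m^{-2}).\tag{17}$$

Suppose that (1) holds, $m\to\infty$ and $m\le n^{2/9}$. Put $\lambda(u)=\mathrm P(S>N(u))$, with $S\sim\mathrm{Bin}(m+1,p)$ independent of $N(u)$, so that $\bar B(p)=\int\lambda\,d\beta$. Sampling with and without replacement differ by at most $m^2/n$ in total variation. So (2) gives
$$\hat B(p)=\int\lambda(\Gamma_n(u))\,\beta(du)+O(m^2/n).$$
The function $\lambda$ is monotone, and $\beta$ has a bounded density near $p$. Replacing $\Gamma_n(u)$ by $u$ therefore costs $O(\gamma_n)$ near $p$, and an amount exponentially small in $m$ elsewhere. All these errors are $o(m^{-2})$, so (17) also holds for $\hat B$.

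Subtracting (17) at two fixed points of $\Omega$ now shows that $\Delta_n^{(m)}(I)\ge cm^{-2}\ge cn^{-4/9}$ eventually, for a constant $c>0$. Bounded $m$ is covered by Lemma 3.1, and $m\ge n^{2/9}$ by Theorem 2.1. The subsequence argument of Theorem 3.1 completes the proof of (b).

(c) Choose $[p_1,p_2]$ inside the open interval where (15) holds, with $\overline\Omega\subset(p_1,p_2)$. The expansions above give
$$\bar b(p)=b(p+\alpha/m)+O(m^{-2}),\qquad\bar B(p)=B(p+\alpha/m)+O(m^{-2}).$$
By the variance bounds, $\int_{p_1}^{p_2}|\hat b(p)-b(p+\alpha/m)|\,dp$ and $|\hat B(p_1)-B(p_1+\alpha/m)|$ are $O_{\mathrm P}(n^{-4/9})$. Hence so is the supremum of $|\hat B(p)-B(p+\alpha/m)|$ over $[p_1,p_2]$. Since $g$ is Lipschitz in the relevant range and $b\cdot(g\circ B)=1$,
$$\int_{p_1}^{p_2}\big|1-\hat b(p)g(\hat B(p))\big|\,dp=O_{\mathrm P}(n^{-4/9}).$$
With probability tending to one, this integral is at least $\Delta_n^{(m)}(I)$. □

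For example, let $f$ be the standard logistic density and let $\psi(x)\propto e^{\alpha x}f(x)$, with $0<|\alpha|<1$. Then (15) holds on $(0,1)$ and $V=2|\alpha|$. The best rate is exactly $n^{-4/9}$ on every bounded interval, and exactly $n^{-2/5}$ on the whole line.

**Remark.** Some exclusion like the polynomial one in Theorem 5.1 is needed, because $f=\psi$ and $m=1$ give the rate $n^{-1/2}$. We do not claim that the constant $c_0$ or the exponents in Theorem 3.2 are best possible. A guess that is itself fitted to the data is not covered by these results.
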